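# Parametric Systems: A Short Proof for Invariant Checking and a Corrected Synthesis Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we revisit a theorem of Sofronie-Stokkermans on parametric transition systems described by theory extensions with extended locality and ground instances. Its first part says that invariance is decidable if ground satisfiability in the base theory is decidable and the constraint on the parameters is local and meets a disjointness or completability condition. We prove this part in full.

The second part asserts that a weakest constraint can be constructed. We show that this is false without a restriction. We prove it relative to all constraints that meet the same disjointness or completability condition. We also prove it relative to all first-order constraints when no non-ground clause of the axioms, initial condition or invariant mixes parametric and non-parametric functions.

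Both parts follow from one reduction. A short argument by Craig interpolation replaces the transfer, combination and symbol elimination theorems used before.

## 1 Introduction

Two questions arise for a transition system with unspecified constants or functions. Is a formula $\Phi$ an inductive invariant under a given constraint on these parameters? Which is the weakest constraint that makes it one? Theorem 15 of [1] (Section 4.3), the main result of that paper on transition constraint systems, addresses both questions when variables and functions may be updated. Part (a) is a decidability result and part (b) is a synthesis result.

The proof in [1] imports a locality transfer theorem and a combination theorem for updates [2], the hierarchical reduction [3], and three theorems on symbol elimination [5]. Behind them lies the correspondence between locality and embeddings of partial models. The later account [6] uses the same machinery, and we know of no shorter proof.

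Our proof uses three short lemmas, all proved here. It imports only compactness and Craig's interpolation theorem for plain first-order logic. It needs neither quantifier elimination nor the standing completability hypothesis in Assumption 1 of [1].

Two points about the statement need care.

- We require that, in each extension, every variable occurs below a function of that extension. The proof in [1] uses this to obtain ground instances. It is stated for chains of extensions in [1, Section 2.7], and without it (a) is false (Remark 6).
- **Part (b) is false as printed** (Theorem 5), so we prove a corrected version. Our condition is always sufficient. It is weakest among all constraints, local or not, that satisfy side condition (i) or (ii) of part (a). It is weakest among all constraints if the non-ground clauses of the axioms, initial condition and invariant keep parametric and non-parametric functions apart.

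Several ingredients are known. Successive instantiation is the method of [1, 3, 5]. Lemma 1 is Ackermann's reduction [9], and Lemma 3 repeats an argument from [3]. Transfer results close to Lemma 2 are obtained in [2, 4] through embeddings of partial models, including elementary ones. Interpolation and joint consistency are classical tools for combining theories [10, 11]. Axioms that separate retained from eliminated symbols appear in the study of uniform interpolants in [7, Section 5.1]. Our contribution is the direct proof of Lemma 2, the derivation of both parts from it, and the counterexamples.

**Structure of the paper.** Section 2 contains the definitions and lemmas, and Section 3 describes the verification problems. The theorem is proved in Section 4. Section 5, on which the proof does not depend, shows that the two restrictions cannot be dropped. Section 6 concludes.

### 1.1 Idea

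**Example 1.** Let $a$ be an array of reals and $p$ a parameter. Let both $\Phi$ and the initial condition be $\forall x\,(a(x)\ge0)$, and let the update be $\forall x\,(a'(x)=a(x)+p(x))$. A violation has the form $a'(c)<0$. We instantiate the update and $\Phi$ at $c$, and write $d,e$ for $a(c),a'(c)$:
$$d\ge0\ \wedge\ e=d+p(c)\ \wedge\ e<0 .$$
The universal closure of the negation is equivalent to $\forall x\,(p(x)\ge0)$.

A condition obtained in this way is clearly sufficient. The difficulty is to show that instantiation loses nothing. Locality guarantees this for each clause set separately, but we need it in the presence of the other updates and of a constraint on $p$.

Suppose this context does not mention the functions being instantiated. By interpolation, its contribution to a refutation can be expressed by one sentence of the base language. Extended locality allows exactly such a sentence to be added.

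## 2 Reasoning in local theory extensions

### 2.1 Preliminaries

We work in first-order logic with equality, with a fixed set of sorts. Let $\mathcal T_0$ be a set of sentences over a base signature $\Pi_0$. Every other symbol is a *free constant* or an *extension function* of positive arity. We write $\Pi^C$ for a signature $\Pi$ together with all free constants. Clause sets are finite and universally closed, and ground formulae are identified with their clause forms.

We use Craig's theorem, combined with compactness, in the following form ([8]; see [12] for several sorts).

> **Interpolation.** Let $A,B$ be sets of sentences with $A\cup B\models\bot$. Then there is a sentence $\theta$, all of whose non-logical symbols occur in both $A$ and $B$, such that $A\models\theta$ and $B\cup\theta\models\bot$.

### 2.2 Locality and completability

Let $\mathcal T$ be a $\Pi$-theory and $N$ a clause set over $\Pi^C\cup F$, where $F$ is the set of functions of the extension $\mathcal T\subseteq\mathcal T\cup N$. An *$F$-term* is a term whose head is in $F$. We assume of every extension:

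**(V)** Each variable of a clause in $N$ occurs in an $F$-term of that clause.

For ground $G$, let $N[G]$ consist of those instances of clauses in $N$ whose $F$-terms are all ground terms occurring in $N$ or $G$. By (V), this set is finite, ground and computable.

**Definition 1** (cf. [1, 3]). We consider three properties of an extension.

- **(Loc)** For every ground $G$ over $\Pi^C\cup F$: if $\mathcal T\cup N\cup G\models\bot$, then $\mathcal T\cup N[G]\cup G\models\bot$.
- **(ELoc)** The same holds with $\mathcal T\cup\theta$ in place of $\mathcal T$, for every $\Pi^C$-sentence $\theta$.
- **(Comp$_f$)** Take a model of $\mathcal T$ which also interprets $F$, and restrict the functions in $F$ to finite domains. Suppose each clause of $N$ holds under every assignment for which all its terms are defined. Then the restricted functions have total extensions which, with everything else unchanged, give a model of $\mathcal T\cup N$.

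In (Loc) and (ELoc), $F$ is disjoint from $\Pi$. In (Comp$_f$) we also allow them to overlap. It is immaterial whether $\theta$ may mention the free constants of $N$, since equations in $G$ can give them fresh names.

A non-ground clause is *flat* if all arguments of extension functions are variables. It is *linear* if, in addition, no variable occurs twice in one such term or in two different such terms. In a flat ground clause the arguments are constants.

### 2.3 Purification

A ground formula is *purified* if it is the conjunction of a $\Pi_0^C$-formula and *definitions* $f(\bar c)=c$, where $f$ is an extension function and $\bar c,c$ are constants. Naming subterms by fresh constants turns any ground $G$ into a purified formula $G^\flat$. Then $G^\flat\models G$, and every model of $G$ satisfies $G^\flat$ once the new constants are suitably interpreted.

Let $G$ be purified and $E$ a set of extension functions. We obtain $\mathrm{Ack}_E(G)$ by deleting the definitions of symbols in $E$ and adding $\bar c=\bar d\to c=d$ for any two deleted definitions $f(\bar c)=c$ and $f(\bar d)=d$.

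**Lemma 1** ([9]). *$G\models\mathrm{Ack}_E(G)$. Every model of $\mathrm{Ack}_E(G)$ becomes a model of $G$ by reinterpreting only the symbols in $E$.*

*Proof:* The added implications follow from the definitions. Conversely, they say that the definitions prescribe at most one value at each point. Give each $f\in E$ the prescribed values, and arbitrary values elsewhere. □

### 2.4 Instantiation in a context

In the next two lemmas, $G$ and $X$ may contain symbols foreign to the extension.

**Lemma 2.** *Let $\mathcal T\subseteq\mathcal T\cup N$ satisfy (ELoc), let $M\subseteq N$, and let $G$ be purified. Let $X$ be a set of sentences such that no symbol of $F$ occurs in both $X$ and $M$. If $\mathcal T\cup X\cup N[G]\cup G$ is satisfiable, then so is $\mathcal T\cup X\cup M\cup G$.*

*Proof:* Write $G=B\wedge D$, where $D$ collects the definitions of those symbols of $F$ which occur in $M$. Suppose that
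$$(X\cup B)\ \cup\ (\mathcal T\cup M\cup D)\models\bot .$$
The two parts share only symbols of $\Pi^C$. Interpolation gives a $\Pi^C$-sentence $\theta$ with $X\cup B\models\theta$ and $\mathcal T\cup\theta\cup M\cup D\models\bot$. Since $M\subseteq N$, (ELoc) yields $\mathcal T\cup\theta\cup N[D]\cup D\models\bot$. But $X\cup G\models\theta\wedge D$ and $N[D]\subseteq N[G]$. Hence $\mathcal T\cup X\cup N[G]\cup G\models\bot$. □

**Lemma 3** (cf. [3]). *Let $\mathcal T\subseteq\mathcal T\cup N$ satisfy (Comp$_f$), with $N$ flat and linear, and let $G$ be ground. If $\mathcal T\cup N[G]\cup G$ is satisfiable, then so is $\mathcal T\cup N\cup G$.*

*Proof:* In a model of $\mathcal T\cup N[G]\cup G$, restrict each $f\in F$ to the values of the tuples $\bar t$ for which $f(\bar t)$ is a ground term of $N$ or $G$. The ground clauses of $N$ belong to $N[G]$, so they hold.

Let $C\in N$ be non-ground, with all its terms defined under an assignment $\beta$. For each $F$-term $f(\bar x)$ of $C$, choose a ground term $f(\bar t)$ of $N$ or $G$ such that $\bar t$ has value $\beta(\bar x)$. By linearity and (V), these choices define one substitution $\sigma$ on all variables of $C$. Since $C\sigma\in N[G]$, the clause $C$ holds under $\beta$.

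Now (Comp$_f$) gives a model of $\mathcal T\cup N$. All terms of $G$ keep their values, so $G$ still holds. □

## 3 Verification and synthesis problems

A system has a signature $\Pi_S\supseteq\Pi_0$, a background theory $\mathcal T_S=\mathcal T_0\cup\mathcal K$, and an initial condition $\mathsf{Init}$. Its state consists of free constants (the state variables) and extension functions $f_1,\dots,f_m$. Primed symbols refer to the next state. The transition formula is
$$\mathsf{Update}=U_0\cup U_1\cup\dots\cup U_m .$$
Here $U_0$ is ground and updates the variables. For $i\geq1$, $U_i$ is a clause set over $\Pi_S^C\cup\{f_i'\}$.

Some free constants and extension functions of $\Pi_S$, other than the $f_i$, are *parameters*. A *constraint* is a set of first-order sentences over $\Pi_0$ and the parameters. The candidate invariant $\Phi$ is a clause set over $\Pi_S$.

**Definition 2.** $\Phi$ is an *invariant under* a constraint $\Gamma$ if
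$$\mathcal T_0\cup\Gamma\cup N\cup U\cup G \tag{$*$}$$
is unsatisfiable for both triples
$$(N,U,G)=(\mathcal K\cup\mathsf{Init},\ \emptyset,\ \neg\Phi),\qquad (N,U,G)=(\mathcal K\cup\Phi,\ U_1\cup\dots\cup U_m,\ U_0\wedge\neg\Phi').$$
The negations are Skolemized, so $G$ is ground.

In [1], $\overline\Gamma$ is called a *weakest condition* if, for every constraint $\Gamma$,
$$\Phi\text{ is an invariant under }\Gamma\quad\Longleftrightarrow\quad\mathcal T_S\cup\Gamma\models\overline\Gamma. \tag{W}$$

## 4 Systems with updates of variables and functions

We use the assumptions of [1, Section 4.3], except that the first no longer asks for (Comp$_f$).

**Assumption 1.** For $N=\mathcal K\cup\mathsf{Init}$ and $N=\mathcal K\cup\Phi$, the clauses of $N$ are flat and linear, and $\mathcal T_0\subseteq\mathcal T_0\cup N$ satisfies (ELoc).

**Assumption 2.** For $1\le i\le m$ and every $\Pi_S$-theory $\mathcal T$, the extension $\mathcal T\subseteq\mathcal T\cup U_i$ with $F=\{f_i'\}$ satisfies (ELoc).

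We consider three side conditions. The first two are those of [1], and the third does not depend on $\Gamma$.

- **(i)** No extension function occurs both in $\Gamma$ and in $\mathcal K\cup\mathsf{Init}\cup\Phi$.
- **(ii)** For both choices of $N$, the extension $\mathcal T_0\cup\Gamma\subseteq\mathcal T_0\cup\Gamma\cup N$ satisfies (Comp$_f$).
- **(iii)** No non-ground clause of $\mathcal K\cup\mathsf{Init}\cup\Phi$ contains both a parametric and a non-parametric extension function.

In (ii), the functions of $\Gamma$ may be counted in $F$ or not, as long as (V) holds. Flatness, linearity and (V) force every extension function of a non-ground clause of $N$ into $F$. Thus $N[G]$ is the same under either reading.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and all extensions considered obey (V).*

*(a) Let ground satisfiability in $\mathcal T_0$ be decidable. Let the constraint $\Gamma$ be a clause set such that $\mathcal T_0\subseteq\mathcal T_0\cup\Gamma$ satisfies (Loc), and let (i) or (ii) hold. Then it is decidable whether $\Phi$ is an invariant under $\Gamma$.*

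*(b) From the system and $\Phi$ one can compute a sentence $\overline\Gamma$ over $\Pi_0$ and the parameters, under which $\Phi$ is an invariant. It satisfies (W) for every constraint $\Gamma$ with (i) or (ii). If (iii) holds, it satisfies (W) for every constraint $\Gamma$.*

*Proof:* Fix one of the two triples, reading $m=0$ for the first. Let $N^g$ be the set of ground clauses of $N$. Let $N^P$ be the set of non-ground clauses of $N$ whose extension functions are all parameters. Compute the ground formulae
$$G_0=(G\wedge N^g)^\flat,\qquad G_i=(G_{i-1}\wedge U_i[G_{i-1}])^\flat\quad(1\le i\le m),\qquad H=(G_m\wedge N[G_m])^\flat .$$
We have only added instances and named terms. Therefore:

**(S)** Every model of $N\cup U\cup G$ satisfies $N^P\wedge H$ once the new constants are suitably interpreted.

We claim the following converse.

**(C)** The set $(*)$ is satisfiable if $\mathcal T_0\cup\Gamma\cup H$ is satisfiable and (i) or (ii) holds. It is also satisfiable if $\mathcal T_0\cup\Gamma\cup N^P\cup H$ is satisfiable and (iii) holds.

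Since $H\models G_m\wedge N[G_m]$, the set $\mathcal T_0\cup\Gamma\cup N\cup G_m$ is satisfiable in each case:

- Under (i), apply Lemma 2 with $M=N$ and $X=\Gamma$.
- Under (ii), apply Lemma 3 with $\mathcal T=\mathcal T_0\cup\Gamma$.
- Under (iii), apply Lemma 2 with $M=N\setminus(N^P\cup N^g)$ and $X=\Gamma\cup N^P$. All extension functions in $X$ are parameters, and none in $M$ is. The omitted clauses $N^g$ follow from $G_m$.

We now restore the updates, for $i=m,\dots,1$. Put $X_i=\Gamma\cup N\cup U_{i+1}\cup\dots\cup U_m$, and suppose that $\mathcal T_0\cup X_i\cup G_i$ is satisfiable. The symbol $f_i'$ does not occur in $X_i$, and $G_i\models G_{i-1}\wedge U_i[G_{i-1}]$. Apply Lemma 2 to the extension by $U_i$, with $M=U_i$ and with $\mathcal T_0$ regarded as a $\Pi_S$-theory. It shows that $\mathcal T_0\cup X_{i-1}\cup G_{i-1}$ is satisfiable. At the end we have a model of $(*)$, which proves (C).

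(a) By (S) and (C), it suffices to decide, for each triple, whether $\mathcal T_0\cup\Gamma\cup H$ is satisfiable. Use Lemma 1 to remove from $H$ the extension functions that do not occur in $\Gamma$, obtaining $H'$. By (Loc), we may replace $\Gamma$ by the ground set $\Gamma[H']$. Purify again and remove the remaining extension functions by Lemma 1. What is left is a ground satisfiability problem for $\mathcal T_0$.

(b) Let $R=\mathrm{Ack}_E(H)$, where $E$ consists of all non-parametric extension functions, including the primed ones. Let $\overline\Gamma$ be the conjunction, over the two triples, of
$$\forall\bar z\ \neg(N^P\wedge R),$$
where the variables $\bar z$ replace the free constants that are not parameters.

Suppose $\mathcal T_S\cup\Gamma\models\overline\Gamma$. A model of $(*)$ would satisfy $\overline\Gamma$, because $\mathcal K\subseteq N$. It would also violate $\overline\Gamma$, by (S) and $H\models R$. So $\Phi$ is an invariant under $\Gamma$. This direction needs no side condition, and applies in particular to $\Gamma=\overline\Gamma$.

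Suppose $\mathcal T_S\cup\Gamma\not\models\overline\Gamma$. Then $\mathcal T_0\cup\Gamma\cup N^P\cup R$ is satisfiable for one of the triples. No symbol of $E$ occurs in $\mathcal T_0\cup\Gamma\cup N^P$, so Lemma 1 lets us replace $R$ by $H$. Under any of (i)–(iii), (C) shows that $\Phi$ is not an invariant under $\Gamma$. □

**Comment.** Neither procedure computes an interpolant. In cases (i) and (ii) the proof remains valid with $N^P$ omitted, and $\overline\Gamma$ is then universal. If $\mathcal T_0$ has effective quantifier elimination, we can then eliminate the variables that do not occur in the remaining definitions and substitute those definitions back. This gives a formula of the shape produced by Algorithm 2 of [1].

## 5 Limits of verification and synthesis

In this section $\mathcal T_0$ is the theory of real closed ordered fields, which is decidable and has quantifier elimination. For flat and linear extensions by new functions, (Comp$_f$) implies (ELoc): completion does not affect a base sentence $\theta$, so Lemma 3 applies to $\mathcal T\cup\theta$.

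**Theorem 5.** *There are a system and a clause set $\Phi$ which satisfy Assumptions 1 and 2, with all these extensions also satisfying (Comp$_f$), and which have no weakest condition. This remains so if we only ask for a sufficient constraint that follows, modulo $\mathcal T_S$, from every sufficient universal constraint.*

*Proof:* Let $p$ be a unary parameter. Let $f,g$ be state functions with updates $f'(x)=f(x)$ and $g'(x)=g(x)$. Take $\mathcal K=\emptyset$, $\Phi=\{g(x)=0\}$ and $\mathsf{Init}=\{C\}$, where $C$ is
$$u=x\ \wedge\ p(u)=y\ \wedge\ f(x)<p(z)\ \to\ f(x)<f(y).$$
Each extension is flat and linear in its own functions and obeys (V). Completability is immediate for $\Phi$ and for the updates.

For $C$, consider finite partial functions $f,p$ as in (Comp$_f$), and call the terms they define *old*. Choose $a$ below all values of $f$ and outside its domain. Choose $b$ above $a$ and above all values of $f$ and $p$. Complete $p$ by the value $a$ and $f$ by the value $b$.

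Suppose the premise of $C$ holds. Since $f(x)<p(z)<b$, the term $f(x)$ is old. Then $p(z)>f(x)>a$, so $p(z)$ is old. If $f(y)$ is new, then $f(x)<b=f(y)$. Otherwise $y\ne a$, so $p(u)$ is old too, and the conclusion holds by hypothesis. This proves (Comp$_f$).

The updates preserve $\Phi$, and $\mathsf{Init}$ says nothing about $g$. Hence $\Phi$ is an invariant under $\Gamma$ exactly when $\mathcal T_0\cup\Gamma\cup C\models\bot$. Put
$$\delta(v):=\forall x\,\big((x=v\to p(x)=0)\wedge(x\ne v\to p(x)=x+1)\big).$$
Under $\delta(v)$ the function $p$ is unbounded above, so $C$ is equivalent to $\forall x\,\big(f(x)<f(p(x))\big)$. For a numeral $n$ this gives $f(0)<\dots<f(n)<f(0)$. Thus each universal constraint $\delta(n)$ is sufficient.

Let $\Delta$ be a constraint with $\mathcal T_0\cup\delta(n)\models\Delta$ for all $n$. By compactness, for a new constant $v$, there is a model of
$$\mathcal T_0\cup\Delta\cup\{\delta(v)\}\cup\{v>n: n\in\mathbb N\}.$$
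In this model let $W=\{v-k:k\in\mathbb N\}$. Define $f(x)=x-v-1$ for $x\in W$, and $f(x)=x$ otherwise. For $x\ne v$ we have $x\in W$ iff $x+1\in W$, so $f(p(x))=f(x)+1$. Since $0\notin W$, also $f(v)=-1<0=f(p(v))$. Hence $C$ holds, and $\Delta$ is not sufficient. □

The obstruction is that completing a partial model may change a parameter and thereby falsify $\Gamma$. The example also applies to [6, Theorem 6(2)]. With $\{C\}$ as the set of axioms, it applies to the optimality statement [1, Theorem 6], where entailment is read modulo $\mathcal T_0$.

**Remark 6.** Part (a) needs (V), both for the updates and in (ii). Without (V), the other variables stay universally quantified in $N[G]$, as in [1].

Satisfiability modulo $\mathcal T_0$ of a clause set $S$ with free functions is undecidable. Indeed, satisfiability of equality-free clause sets is undecidable [13], such a set is satisfiable iff it has a model on $\mathbb R$, and an atom $P(\bar t)$ can be coded as $h_P(\bar t)=0$.

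Replace each function of $S$ by a difference of two new ones. Satisfiability is then unaffected by requiring all functions to be nowhere zero. Name all arguments by fresh variables, and add a false literal $q(x)\ne q(x)$ for each variable not below an extension function. Now $S$ is flat and linear and obeys (V). Declare its functions to be parameters, let $f$ be the only state function, and let $\Phi=\{f(x)=0\}$. Below, $y$ is a fresh variable.

1. Take $\mathcal K=\Gamma=\emptyset$, $\mathsf{Init}=\Phi$ and $U_1=\{f'(y)=0\vee C:C\in S\}$. In a model of $U_1[G]\cup G$, either $S$ holds, or all $f'$-terms of $G$ vanish and $f'$ can be made identically zero. So $U_1$ satisfies (ELoc) over every $\Pi_S$-theory, although it violates (V).

2. Take $\mathsf{Init}=\emptyset$ and $U_1=\{f'(x)=f(x)\}$, and let $\Gamma$ say that the parametric functions are nowhere zero. Let $\mathcal K$ consist of the clauses $f(y)=0\vee C\vee\bigvee_t t=0$ for $C\in S$, where $t$ ranges over the terms of $C$ headed by a parametric function. Completion by $1$ shows that $\Gamma$ is local. Completion by $0$ gives Assumption 1. It also gives (ii) with $F=\{f\}$, except for (V).

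In both cases $\Phi$ is an invariant under $\Gamma$ iff $\mathcal T_0\cup S\models\bot$.

## 6 Conclusions

In this paper we derived invariant checking and constraint synthesis from one sequence of instantiations. By interpolation, extended locality persists in any context that does not mention the instantiated functions. This single fact handles the constraint on the parameters, the combination of updates and the chain of extensions.

Under the groundness requirement (V), it gives part (a) of [1, Theorem 15] in full, and part (b) under any of (i)–(iii). Without a side condition, a weakest first-order constraint need not exist.
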